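# Labels Are Nearly as Good as Arbitrary Questions in Active Learning with Submodular Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study transductive active learning with adversarial labels, where the expected number of mistakes on each labeling $y$ must be at most a prescribed non-negative submodular function $\Phi(y)$. We prove that if this bound can be met by asking $b$ arbitrary yes/no questions about $y$, then $(1+\epsilon)\Phi$ can be met by requesting $O_\epsilon(b\log^2 n)$ of the $n$ labels. The information-theoretic lower bound is therefore nearly tight for every submodular function, symmetric or not. For symmetric functions, a single batch of $O_\epsilon(b\log^3 n)$ labels gives error $(2+\epsilon)\Phi+1/n$. We also give, for any submodular function, a polynomial time learner whose number of labels is within a logarithmic factor of that of the best adaptive learner with deterministic queries. Finally, we show that one factor of $\log n$ in the main theorem is necessary even on trees, and that with only oracle access to $\Phi$ no efficient algorithm can compete with randomized queries.

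## 1 BACKGROUND

Let $V=[n]$, $n\ge 2$, be a set of points with unknown binary labels. We identify a labeling with its set $y\subseteq V$ of positive points, so a prediction $y'$ makes $|y\triangle y'|$ mistakes. An active learner requests a few labels and predicts the rest. Its prior knowledge is a set function which is small on plausible labelings, most often the cut function $\Gamma$ of a similarity graph (Blum and Chawla, 2001). Cut functions are submodular, meaning that

$$\Gamma(S\cup T)+\Gamma(S\cap T)\le \Gamma(S)+\Gamma(T)\quad\text{for all } S,T\subseteq V.$$

They are also symmetric, $\Gamma(S)=\Gamma(V\setminus S)$, and normalized, $\Gamma(\emptyset)=0$. Guillory and Bilmes (2009, 2011) score a labeled set $L$ by

$$\Psi(L)\triangleq\min_{\emptyset\ne T\subseteq V\setminus L}\frac{\Gamma(T)}{|T|}.$$

**Theorem 1** (Guillory and Bilmes (2011))**.** *If $\Gamma$ is non-negative, symmetric and submodular, and $y,y'$ agree on $L$, then*

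$$|y\triangle y'|\le\frac{\Gamma(y)+\Gamma(y')}{\Psi(L)}.$$

A set with $\Psi(L)\ge\lambda$ thus yields error at most $2\Gamma(y)/\lambda$. The same paper approximates the smallest such set within a factor $1+\ln\lambda n$. Recent work has studied the optimization of $\Psi$ on graphs further (Cohen-Addad et al., 2025; John et al., 2026). Guillory and Bilmes observe, however, that they compare Theorem 1 only with bounds of the same form, whereas on trees Cesa-Bianchi et al. (2010) compete with arbitrary learners.

In fact $\Psi$ can be far from optimal. On the complete graph $\Psi(L)=|L|$, so $\lambda=n/2$ requires $n/2$ labels. Yet copying the label of one random point has expected error exactly $\Gamma(y)/\lambda$. Symmetry is a second limitation. Directed cuts and Markov random field energies with unary terms are submodular but not symmetric, and we will see that symmetrizing them can increase the number of labels exponentially.

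We ask how many labels an error bound really requires. Let $\Phi:2^V\to[0,\infty)$ be known to the learner. A learner *achieves* $\Phi$ if, for every fixed $y$, its expected number of mistakes is at most $\Phi(y)$. The typical case is $\Phi=a+F/\lambda$ with $F$ submodular. We compare three worst-case costs of achieving $\Phi$, always allowing adaptivity and a randomized final prediction.

- $D(\Phi)$ is the least number of labels when queries are chosen deterministically.
- $Q(\Phi)$ is the least number of labels when queries may be random.
- $B(\Phi)$ is the least number of arbitrary yes/no questions about $y$, which may be random.

Clearly $B\le Q\le D$. The quantity $B$ is a metric entropy (Kulkarni et al., 1993). It limits every form of interaction, including comparisons, counting queries and counterexamples, once answers are counted in bits. In general $Q$ can be exponentially larger than $B$ (Dasgupta, 2004), and deciding when the two are close is a basic question of active learning.

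The closest positive results concern families of labelings closed under union and intersection. Linial and Saks (1985) show that a member of such a family can be identified with a number of labels logarithmic in its size. Tao (2025) nearly determines the number of labels needed to come within $1+\epsilon$ of the best monotone classifier. Both settings correspond to particular submodular functions $\Phi$, and their bounds are sharper than ours for those functions. Ullrich (2025) compares samples with entropy for convex classes in the uniform norm. Adaptive methods for graphs (Afshani et al., 2007; Dasarathy et al., 2015) aim at exact recovery of a cut. We know of no earlier bound on $Q$ that is nearly linear in $B$, even for general graph cuts.

We prove such a bound for all submodular functions in Section 2, and Section 3 shows that one batch suffices for symmetric functions. These results concern labels rather than running time. Section 4 gives a polynomial time learner that competes with $D(\Phi)$, again without symmetry. Section 5 shows the limits of these results.

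## 2 GENERAL LABEL BOUND

Throughout, $0<\epsilon\le 1/2$, and $C_\epsilon$ denotes a constant of size $\exp(O(\epsilon^{-1}\log^2(1/\epsilon)))$.

**Theorem 2.** *For every non-negative submodular $\Phi$,*

$$Q\big((1+\epsilon)\Phi\big)\le C_\epsilon\,B(\Phi)\log^2 n.$$

Write $b=B(\Phi)$. If $b=0$ no labels are needed, so assume $b\ge1$. Once its coins are fixed, a protocol with $b$ questions has at most $2^b$ possible outputs. Hence there is a random *codebook* $H$ of at most $2^b$ labelings with

$$\mathbb E\min_{h\in H}|h\triangle y|\le\Phi(y)\quad\text{for all }y.\tag{1}$$

We always draw $H$ independently of everything else.

By the minimax theorem, it will suffice to learn a labeling $Y$ drawn from a known prior. The difficulty is that its deviations from the majority labeling may be so sparse that random queries miss them. We therefore consider the union and intersection of many independent copies of $Y$, whose deviations are dense. If $\Phi$ is small on these two sets, then (1) compresses them and $O_\epsilon(b)$ random labels are informative about them. The same labels must then be informative about a single copy. If instead $\Phi$ is large on them, submodularity lets us give up on many points and charge the resulting mistakes to $\Phi(Y)$.

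Unions of independent copies are also used to create entropy by Gilmer (2022). We measure progress by a concave potential, in the spirit of Kearns and Mansour (1999).

Choose $\gamma=\Theta(\epsilon/\log(1/\epsilon))$ with $\gamma\le\epsilon/100$ and $\gamma^{-2\gamma}\le1+\epsilon/2$. Set

$$\alpha\triangleq1-\gamma,\qquad \delta\triangleq\gamma^{1/\gamma},\qquad \eta\triangleq\frac{\epsilon}{2n^2},\qquad \ell\triangleq\Big\lceil b\Big(\frac{36}{\epsilon\gamma^2\delta}\Big)^2\Big\rceil.$$

For a random labeling $Y$, let $A$ be its pointwise majority labeling, with ties broken arbitrarily. Define

$$p_v\triangleq\Pr[v\in Y\triangle A]\le\tfrac12,\qquad \mathrm{err}\triangleq\sum_v p_v,\qquad K\triangleq\mathbb E\,\Phi(Y),\qquad P\triangleq\sum_v p_v^{\alpha}.$$

Thus $\mathrm{err}$ is the expected error of predicting $A$, and $\mathrm{err}\le P\le n$.

Let $Y_1,Y_2,\dots$ be independent copies of $Y$. Let $U_t$ and $I_t$ be the union and intersection of the first $t$, and put

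$$e_t\triangleq\mathbb E[\Phi(U_t)+\Phi(I_t)],\qquad d_t\triangleq\mathbb E|U_t\setminus I_t|.$$

The *$t$-clamp* replaces $Y$ by $Y^{(t)}\triangleq(Y\cap U_t)\cup I_t$. The learner can draw $U_t$ and $I_t$ itself. It then knows $Y^{(t)}$ outside $U_t\setminus I_t$, while inside this set $Y^{(t)}$ agrees with $Y$. Call the clamp *admissible* if

$$(1-\epsilon)\,\mathbb E|Y\triangle Y^{(t)}|\le \mathbb E\,\Phi(Y)-\mathbb E\,\Phi(Y^{(t)}).\tag{2}$$

**Lemma 1.** *If no $t$-clamp with $1\le t<T$ is admissible, then $e_T\le2K+(1-\epsilon)d_T$.*

*Proof.* Apply submodularity to $Y$ and $U_t$, and then to $Y\cap U_t$ and $I_t$. This gives

$$\Phi(Y^{(t)})+\Phi(Y\cup U_t)+\Phi(Y\cap I_t)\le\Phi(Y)+\Phi(U_t)+\Phi(I_t).$$

The pair $(Y\cup U_t,Y\cap I_t)$ is distributed as $(U_{t+1},I_{t+1})$. So the right side of (2) is at least $e_{t+1}-e_t$. Also $|Y\triangle Y^{(t)}|=|Y\setminus U_t|+|I_t\setminus Y|$, which has mean $d_{t+1}-d_t$. Failure of (2) therefore implies $e_{t+1}-e_t<(1-\epsilon)(d_{t+1}-d_t)$. Sum over $t$, using $e_1=2K$ and $d_1=0$. $\square$

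We also need the standard guarantee for empirical risk minimization.

**Lemma 2.** *Let $Z$ be a random subset of a nonempty set $W$, and let $\mathcal G$ be a random nonempty family of at most $4^b$ subsets of $W$. Let $L$ be a sample of $\ell'$ independent uniform points of $W$, independent of $(Z,\mathcal G)$. Some $g\in\mathcal G$, determined by $\mathcal G$, $L$ and the labels of $Z$ on $L$, satisfies*

$$\mathbb E|g\triangle Z|\le\mathbb E\min_{h\in\mathcal G}|h\triangle Z|+3|W|\sqrt{b/\ell'}.$$

*Proof.* Let $g$ minimize the error on the sample, and condition on $(Z,\mathcal G)$. By Hoeffding's lemma, the largest difference over $\mathcal G$ between sample and true error rates has mean at most $\sqrt{\ln(2\cdot4^b)/(2\ell')}$. The excess error rate of $g$ is at most twice this difference. $\square$

The next lemma finds a range of values of $p_v$ on which to work.

**Lemma 3.** *If $\mathrm{err}>\eta$, there are $\tau\ge2$ and $s>0$ such that, with $W\triangleq\{v:\delta/\tau\le p_v\le1/\tau\}$ and $M\triangleq\tau^\gamma s$,*

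*(a) $|\{v:p_v>1/\tau\}|\le\gamma\tau s$ and $\sum_{v:\,p_v<\delta/\tau}p_v\le\gamma s$;*

*(b) $(1-2\gamma)s\le\sum_{v\in W}p_v\le s$;*

*(c) $\mathrm{err}\le M$ and $P\le7M\log_2(n/\eta)$.*

*Proof.* Let $\psi(t)\triangleq\sum_v\min(tp_v,1)$ for real $t>0$. The ratio $\psi(t)/t^\alpha$ increases on $(0,2]$ and tends to zero at infinity, so it has a maximizer $\tau\ge2$. Put $s\triangleq\psi(\tau)/\tau$, so that the maximum equals $M$. The left derivative of the ratio at $\tau$ is non-negative, which says

$$\sum_{v:\,p_v\le1/\tau}p_v\ge(1-\gamma)s.$$

Since $s$ equals this sum plus $|\{v:p_v>1/\tau\}|/\tau$, we get the first part of (a) and the upper bound in (b). Next,

$$\sum_{v:\,p_v<\delta/\tau}p_v\le\frac\delta\tau\,\psi(\tau/\delta)\le M(\delta/\tau)^\gamma=\gamma s,$$

which completes (a) and (b).

For (c), we have $\mathrm{err}=\psi(1)\le M$. At most $\psi(2^{j+1})\le M2^{(j+1)\alpha}$ points have $p_v\in(2^{-j-1},2^{-j}]$, so these points contribute at most $2M$ to $P$. Use this for $1\le j\le\lceil2\log_2(n/\eta)\rceil$. The remaining points have $p_v^\alpha\le\sqrt{p_v}\le\eta/n$, and together contribute at most $\eta<M$. $\square$

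**Lemma 4.** *Suppose $\mathrm{err}>\eta$ and $K<(1-\epsilon)\,\mathrm{err}$. Then an admissible clamp, or a request for the labels of $\ell$ random points of $W$, lowers the expected value of $P$ by at least $\gamma\epsilon^2M/256$. Here $P$ is recomputed from the conditional law of the new labeling given what the learner has drawn and seen.*

*Proof.* Let $T=1$ if $\tau\le\gamma^{-2}$, and $T=\lfloor\tau/2\rfloor$ otherwise. In both cases $2T\le\tau\le\gamma^{-2}T$. For $v\in W$ we have $Tp_v\le1/2$ and $p_v^\alpha\ge\tau^\gamma p_v$.

Suppose some $t$-clamp with $t<T$ is admissible. It leaves $p_v$ unchanged if $v\in U_t\setminus I_t$ and sets it to zero otherwise. For $v\in W$ the first event has probability at most $tp_v\le1/2$. By Lemma 3(b), the expected decrease of $P$ is at least $\frac12\tau^\gamma(1-2\gamma)s\ge M/4$, and we are done. Assume from now on that no such clamp is admissible.

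*Step 1: the deviations of $T$ copies can be compressed.* Define

$$Z\triangleq W\cap\bigcup_{i\le T}(Y_i\triangle A),\qquad q_v\triangleq1-(1-p_v)^T,\qquad m\triangleq\mathbb E|Z|=\sum_{v\in W}q_v.$$

For $v\in W$ we have $\frac34Tp_v\le q_v\le\frac12$, so $m\ge Ts/2$. We claim there is a family $\mathcal G$ of at most $4^b$ sets, depending only on $H$, with

$$\mathbb E\min_{h\in\mathcal G}|h\triangle Z|\le m-\epsilon Ts/3.\tag{3}$$

If $\tau\le\gamma^{-2}$, take the sets $W\cap(h\triangle A)$ for $h\in H$. By (1), the left side of (3) is at most

$$K<(1-\epsilon)\tau^\gamma s\le(1-\epsilon)(1+\epsilon/2)s\le(1-\epsilon/2)s.$$

Here $T=1$ and $m\ge(1-2\gamma)s$, so (3) follows.

If $\tau>\gamma^{-2}$, then $\tau\le3T$. Since $Z=W\cap((U_T\setminus A)\cup(A\setminus I_T))$, take the sets $W\cap((h\setminus A)\cup(A\setminus h'))$ for $h,h'\in H$. By (1), the left side of (3) is at most $e_T$. Lemma 3 gives

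$$d_T\le\sum_{v\in V}q_v\le m+\gamma\tau s+\gamma Ts\le m+4\gamma Ts$$

and

$$2K\le2\tau^\gamma s\le2\sqrt\tau\, s\le2\gamma\tau s\le6\gamma Ts.$$

By Lemma 1, $e_T\le(1-\epsilon)m+10\gamma Ts\le m-(\epsilon/2-10\gamma)Ts$, which proves (3).

*Step 2: random labels are informative about one copy.* Let $L$ be a sample of $\ell$ independent uniform points of $W$. By Lemma 3(b), $|W|\le\tau s/\delta\le Ts/(\gamma^2\delta)$. The sampling term in Lemma 2 is then at most $\epsilon Ts/12$, so

$$\mathbb E|g\triangle Z|\le m-\epsilon Ts/4.\tag{4}$$

Let $r_v\triangleq\Pr[v\in Y\triangle A\mid L,\,Y\cap L]$, and let $r_{i,v}$ be the same quantity for $Y_i$. Condition on $H$, $L$ and the labels of $Y_1,\dots,Y_T$ on $L$. This determines $g$ and leaves the copies independent. A point $v\in W$ now belongs to $Z$ with probability $q'_v=1-\prod_i(1-r_{i,v})$. So $g$ is wrong at $v$ with conditional probability at least

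$$\min(q'_v,1-q'_v)\ge q_v-|q'_v-q_v|\ge q_v-\sum_{i\le T}|r_{i,v}-p_v|.$$

Taking expectations, summing over $W$ and comparing with (4) gives

$$\sum_{v\in W}a_v\ge\epsilon s/4,\qquad\text{where }a_v\triangleq\mathbb E|r_v-p_v|.\tag{5}$$

*Step 3: the potential decreases.* The function $1+\alpha(x-1)-x^\alpha$ is non-negative for $x\ge0$. On $[0,1]$ it is at least $\frac{\alpha\gamma}2(1-x)^2$, because its second derivative there is at least $\alpha\gamma$. For $v\in W$, apply this to $x=r_v/p_v$, which satisfies $\mathbb Ex=1$ and $\mathbb E(1-x)_+=a_v/(2p_v)$. Jensen's inequality gives

$$p_v^\alpha-\mathbb E\,r_v^\alpha\ge\frac{\gamma}{16}\,p_v^\alpha\,\frac{a_v^2}{p_v^2}\ge\frac{\gamma\tau^\gamma}{16}\cdot\frac{a_v^2}{p_v}.$$

The new contribution of any point $v$ to $P$ is at most $r_v^\alpha$. Outside $W$ its mean is at most $p_v^\alpha$ by concavity. By Cauchy–Schwarz, (5) and Lemma 3(b), the total expected decrease is at least

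$$\frac{\gamma\tau^\gamma}{16}\cdot\frac{(\epsilon s/4)^2}{s}=\frac{\gamma\epsilon^2M}{256}.\qquad\square$$

By Lemma 3(c), each move of Lemma 4 multiplies $P$ by at most $1-\kappa$ in expectation, where $\kappa\triangleq\gamma\epsilon^2/(1792\log_2(n/\eta))$. Algorithm 1 makes at most $R\triangleq\lceil\kappa^{-1}\ln(n/\eta)\rceil$ such moves.

---

**Algorithm 1** Learn $y$ drawn from a known prior

Let the unknown target $Y$ be $y$
**repeat** at most $R$ times
$\quad$ Compute $\mathrm{err}$ and $K$ from the current conditional law of $Y$
$\quad$ **if** $\mathrm{err}\le\eta$ or $(1-\epsilon)\,\mathrm{err}\le K$ **then** leave the loop
$\quad$ Clamp $Y$ or request $\ell$ labels, as in Lemma 4
**return** the majority labeling of $Y$

---

*Proof of Theorem 2.* Fix a prior and run Algorithm 1. A queried point has $p_v>0$, so it has not been fixed by a clamp, and its label under $Y$ is its label under $y$.

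Let $P_i$ be the potential after $i$ moves, or zero if fewer moves are made. Then $\mathbb EP_{i+1}\le(1-\kappa)\mathbb EP_i$, so $\mathbb EP_R\le\eta$. However the loop ends, the final values satisfy $\mathrm{err}\le K/(1-\epsilon)+\eta+P_R$. Queries do not change $Y$, so summing (2) over all clamps shows that the final $Y$ satisfies

$$(1-\epsilon)\,\mathbb E|y\triangle Y|\le\mathbb E\,\Phi(y)-\mathbb E\,\Phi(Y).$$

The expected error on $y$ is therefore at most $\mathbb E\,\Phi(y)/(1-\epsilon)+2\eta$.

Now consider the finite zero-sum game between labelings $y$ and deterministic learners using at most $R\ell$ labels, with payoff equal to the error minus $\Phi(y)/(1-\epsilon)$. We have shown that its value is at most $2\eta$. By the minimax theorem, one randomized learner achieves $\Phi/(1-\epsilon)+2\eta$. Call its prediction $\hat y$.

It remains to remove the additive term. Let $\mathcal L$ be the closure of $\{y:\Phi(y)\le1/(2n^2)\}$ under union and intersection. Every $y\notin\mathcal L$ has $\eta\le\epsilon\Phi(y)$, so we may assume that $\mathcal L$ is nonempty. Each member of $\mathcal L$ is a union of at most $n$ intersections of at most $n$ generators. A non-negative submodular function is subadditive under both operations, so $\Phi\le1/2$ on $\mathcal L$. By (1), each member lies in $H$ with probability at least $1/2$. Hence $|\mathcal L|\le2^{b+1}$.

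Linial and Saks (1985) prove that every nonempty finite poset has an element lying in between $1/6$ and $5/6$ of its ideals. A family closed under union and intersection is the family of ideals of a poset, after discarding points with constant label and merging points whose labels always agree. We repeatedly query such an element for the members of $\mathcal L$ still consistent with these queries. After $O(b)$ labels one member $y_0$ remains, and $y_0=y$ if $y\in\mathcal L$.

Finally, query $\lceil\log_2(n/\eta)\rceil$ independent uniform points of $\hat y\triangle y_0$, if this set is nonempty. Output $y_0$ if no answer contradicts it, and output $\hat y$ otherwise. For $y\in\mathcal L$ there are no mistakes. For any $y$, if $y_0$ is worse than $\hat y$, it is wrong on most of $\hat y\triangle y_0$ and is output with probability at most $\eta/n$. So for $y\notin\mathcal L$ the expected error is at most

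$$\Phi(y)/(1-\epsilon)+3\eta\le(1+5\epsilon)\Phi(y).$$

We used $R\ell+O(b+\log(n/\eta))$ labels. Replacing $\epsilon$ by $\epsilon/5$ gives the theorem. $\square$

Theorem 2 yields a combinatorial description of label complexity. Let $N(\Phi)$ be the size of the largest family of labelings in which every two distinct members satisfy $|y\triangle y'|>\Phi(y)+\Phi(y')$.

**Corollary 1.** *For every non-negative submodular $\Phi$,*

$$Q(\Phi)\ge\log_2N(2\Phi)-1\qquad\text{and}\qquad Q(3\Phi)=O\big(\log N(\Phi)\cdot\log^2n\big).$$

*Proof.* In a family attaining $N(2\Phi)$, the Hamming balls of radius $2\Phi(y)$ around the members $y$ are disjoint. By (1) and Markov's inequality, $H$ meets each ball with probability at least $1/2$. So $N(2\Phi)\le2^{B(\Phi)+1}$.

For the upper bound, scan all labelings in order of increasing $\Phi$. Keep $y$ if $|y\triangle h|>\Phi(y)+\Phi(h)$ for every $h$ already kept. At most $N(\Phi)$ labelings are kept, and every $y$ is within $2\Phi(y)$ of one of them. Thus $B(2\Phi)\le\lceil\log_2N(\Phi)\rceil$, and Theorem 2 applies with $\epsilon=1/2$. $\square$

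## 3 BATCH RESULTS

We return to the setting of Theorem 1, in which the function is symmetric and all queries are chosen before any label is seen.

**Theorem 3.** *For every non-negative, symmetric, submodular $\Phi$, some learner requests one random batch of at most $C_\epsilon B(\Phi)\log^3n$ labels and achieves $(2+\epsilon)\Phi+1/n$.*

Again assume $b\ge1$, draw $Y$ from a known prior, and put $K=\mathbb E\,\Phi(Y)$. For a fixed set $L$, let $\sigma=Y\cap L$. In this section $p_v$ is the conditional probability of the minority label at $v$ given $\sigma$, so it is a random variable. With $\phi$ the binary entropy in nats, our potential is

$$P(L)\triangleq\sum_v\mathbb E\,\phi(p_v).$$

Let $Y'$ be a conditionally independent copy of $Y$ given $\sigma$, and define

$$X\triangleq Y\triangle Y',\qquad x_v\triangleq\Pr[v\in X]=\mathbb E[2p_v(1-p_v)],\qquad m\triangleq\sum_vx_v.$$

Note that $\mathbb Ep_v\le x_v\le1/2$. In proving Theorem 1, Guillory and Bilmes show that $\Phi(y\triangle y')\le\Phi(y)+\Phi(y')$ for every non-negative symmetric submodular $\Phi$. Hence $\mathbb E\,\Phi(X)\le2K$.

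**Lemma 5.** *If $m>1/n$ and $2K<(1-\epsilon)m$, some set $L'$ of at most $C_\epsilon b\log n$ points has $P(L\cup L')\le P(L)-\epsilon^2m/64$.*

*Proof.* Let $k=\lceil18/\epsilon\rceil$ and $J=\lceil2\log_2n\rceil$. For a shift $u\in\{1,\dots,k\}$, put $t_0=1$ and $t_j=k^{2(u+(j-1)k)}$ for $1\le j\le J$. Define disjoint sets

$$W_0\triangleq\{v:t_1x_v\ge k\},\qquad W_j\triangleq\{v:t_jx_v\le1/k,\ t_{j+1}x_v\ge k\}\quad(1\le j<J).$$

A point outside all of them has either $t_Jx_v\le1/k$, or $1/k<t_jx_v<k$ for some $j\ge1$. Since $t_J\ge n^2$, points of the first kind contribute less than $m/k$ to $m$. Each point is of the second kind for at most one shift. We can therefore fix $u$ so that

$$\sum_j\sum_{v\in W_j}x_v\ge(1-2/k)m.\tag{6}$$

Take independent copies of $X$, each with its own $\sigma,Y,Y'$. For $0\le j<J$, let $U_j$ be a union of $t_j$ copies. Let $S_j$ be a union of $it_j$ further copies, with $i$ uniform in $\{1,\dots,t_{j+1}/t_j-1\}$. Put $G_j=U_j\cap S_j$ and $w_j=1/t_j-1/t_{j+1}$.

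Let $f_t$ be the mean of $\Phi$ on a union of $t$ copies. Given $i$, submodularity bounds the mean of $\Phi(G_j)$ by $f_{t_j}+f_{it_j}-f_{(i+1)t_j}$. Summing over $i$ and then over $j$ gives

$$w_j\,\mathbb E\,\Phi(G_j)\le\frac{f_{t_j}}{t_j}-\frac{f_{t_{j+1}}}{t_{j+1}},\qquad\sum_jw_j\,\mathbb E\,\Phi(G_j)\le f_1\le2K.\tag{7}$$

The first calculation holds with equality when $\Phi$ is replaced by the indicator of containing $v$. For $v\in W_j$ we have $(t_j-1)x_v\le1/k$, so

$$w_j\Pr[v\in G_j]\ge\frac{1-(1-x_v)^{t_j}}{t_j}-\frac1{t_{j+1}}\ge(1-2/k)x_v.$$

We next bound how well $G_j$ can be predicted at $v\in W_j$ without new labels. Given the values of $\sigma$ in the copies forming $U_j$, the point $v$ lies in $U_j$ with probability $q=1-\prod_{i\le t_j}(1-z_i)$. Here the $z_i\in[0,1/2]$ are independent with mean $x_v$. If $q>1/2$, then $z\triangleq\sum_iz_i\ge q$ and

$$\sum_{i\ne i'}z_iz_{i'}\ge z(z-\tfrac12)\ge(2q-1)/4,$$

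where the sum is over ordered pairs. Thus $\mathbb E(2q-1)_+\le4t_j(t_j-1)x_v^2$. Define $\beta_v\triangleq\mathbb E[\mathbf 1(v\in S_j)\min(q,1-q)]$. Since $\min(q,1-q)=q-(2q-1)_+$ and $w_j\le1/t_j$,

$$w_j\beta_v\ge(1-6/k)x_v.\tag{8}$$

Let $L'$ consist of $9bk^{4k+2}$ independent uniform samples from each nonempty $W_j$. Apply Lemma 2 to $G_j\cap W_j$ and the family $\{h\cap W_j:h\in H\}$, obtaining $g_j$. Since $t_{j+1}/t_j\le k^{2k}$, we have $w_j|W_j|\le k^{2k}\sum_{v\in W_j}x_v$. By (1) and (7),

$$\sum_jw_j\,\mathbb E|g_j\triangle(G_j\cap W_j)|\le2K+m/k.\tag{9}$$

Let $r_v$ be the conditional probability of the old minority label at $v$, given $\sigma$, $L'$ and $Y\cap L'$. Condition on $H$, the samples, $S_j$, and the labels on $L\cup L'$ of the $2t_j$ labelings underlying $U_j$. This determines $g_j$ and leaves those labelings independent. The conditional probability that $v\in U_j$ is a 1-Lipschitz function of each of their $2t_j$ marginals at $v$. As in Step 2 of Lemma 4, it follows that $g_j$ is wrong at $v$ with probability at least $\beta_v-2t_j\mathbb E|r_v-p_v|$. Combining this with (6), (8) and (9) gives

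$$2\sum_v\mathbb E|r_v-p_v|\ge(1-9/k)m-2K\ge\epsilon m/2.$$

Finally, $\phi''(z)\le-1/z$ and $\mathbb E[r_v\mid\sigma]=p_v$. Taylor's theorem and Cauchy–Schwarz give, with $0/0=0$,

$$P(L)-\mathbb E\,P(L\cup L')\ge\sum_v\mathbb E\frac{(r_v-p_v)^2}{2(r_v+p_v)}\ge\frac{(\epsilon m/4)^2}{4m}=\frac{\epsilon^2m}{64}.$$

Some outcome of $L'$ does at least this well. $\square$

*Proof of Theorem 3.* We have $2p(1-p)\le\phi(p)\le p\ln(e/p)$. By concavity, $m\le P(L)\le m\ln(en/m)$.

Start with $L=\emptyset$ and apply Lemma 5 as long as its hypotheses hold. Each application multiplies $P(L)$ by at most $1-\epsilon^2/(64\ln(en^2))$. Since $1/n<P(L)\le n$ before each application, there are $O(\epsilon^{-2}\log^2n)$ of them. The final set $L$ depends only on the prior, and the conditional majority prediction has expected error at most $m\le2K/(1-\epsilon)+1/n$. Apply the minimax theorem to batch learners and replace $\epsilon$ by $\epsilon/4$. $\square$

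## 4 APPROXIMATION RESULTS

We now ask what can be done in polynomial time. General competitive methods for adaptive learning (Hegedűs, 1995; Dasgupta, 2004; Guillory and Bilmes, 2010; Price and Zhou, 2023) work with an explicit list of hypotheses and lose a factor logarithmic in its length or covering number. Here there are $2^n$ hypotheses. We show that submodularity avoids both costs.

Let $\mathcal C$ be the set of labelings consistent with the labels seen so far. Motivated by Theorem 1, define

$$\Lambda(\mathcal C)\triangleq\max_{y,y'\in\mathcal C}\big(|y\triangle y'|-\Phi(y)-\Phi(y')\big).$$

Replacing $(y,y')$ by $(y\cap y',y\cup y')$ cannot decrease the objective, and $|y\triangle y'|\ge|y'|-|y|$ always holds. With $\Phi^\pm(y)\triangleq\Phi(y)\pm|y|$, it follows that

$$\Lambda(\mathcal C)=-\min_{\mathcal C}\Phi^+-\min_{\mathcal C}\Phi^-.\tag{10}$$

So $\Lambda$ can be computed by two submodular minimizations, which take polynomial time (Grötschel et al., 1988).

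**Lemma 6.** *Some randomized prediction has expected error at most $\Phi(y)$ for all $y\in\mathcal C$ iff $\Lambda(\mathcal C)\le0$.*

*Proof.* Necessity is the triangle inequality. For sufficiency, by the minimax theorem it is enough to consider a random $Y\in\mathcal C$ with known marginals $\mu_v=\Pr[v\in Y]$. The sets $S_\theta=\{v:\mu_v>\theta\}$ lie in $\mathcal C$ for $0<\theta<1$. The majority prediction has expected error

$$\sum_v\min(\mu_v,1-\mu_v)=\int_0^{1/2}|S_\theta\triangle S_{1-\theta}|\,d\theta\le\int_0^1\Phi(S_\theta)\,d\theta\le\mathbb E\,\Phi(Y).$$

The first inequality uses $\Lambda(\mathcal C)\le0$. The second is convexity of the Lovász extension (Lovász, 1983). $\square$

If each $v$ is predicted positive with probability $x_v$, the requirement in Lemma 6 is the linear system

$$\sum_{v\notin y}x_v+\sum_{v\in y}(1-x_v)\le\Phi(y)\quad\text{for all }y\in\mathcal C.\tag{11}$$

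Separation is submodular minimization, so the ellipsoid method finds a solution $x\in[0,1]^n$ in polynomial time. Write $\mathcal C_{v,a}$ for the members of $\mathcal C$ with label $a$ at $v$.

---

**Algorithm 2** Achieve $\Phi$ with deterministic queries

$\mathcal C\leftarrow2^V$
**while** $\Lambda(\mathcal C)>0$ **do**
$\quad$ Choose an unlabeled $v$ minimizing $\max\big(\Lambda(\mathcal C_{v,0}),\Lambda(\mathcal C_{v,1})\big)$
$\quad$ Request its label $a$ and set $\mathcal C\leftarrow\mathcal C_{v,a}$
**end while**
Predict using a solution of (11)

---

**Lemma 7.** *Each iteration multiplies $\Lambda(\mathcal C)$ by at most $1-1/(2D(\Phi))$.*

*Proof.* Let $\theta\ge0$ be the decrease guaranteed by the greedy choice. Then every unlabeled $v$ has an answer that decreases $\Lambda$ by at most $\theta$. Neither minimum in (10) can decrease, so this answer raises each by at most $\theta$. We use it to define a map $R_v:\mathcal C\to\mathcal C$.

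If the answer is positive, some $S_v\in\mathcal C$ contains $v$ and has $\Phi^+(S_v)\le\min_{\mathcal C}\Phi^++\theta$. Put $R_v(y)=y\cup S_v$. Then

$$\Phi^+(R_v(y))\le\Phi^+(y)+\Phi^+(S_v)-\Phi^+(y\cap S_v)\le\Phi^+(y)+\theta.$$

Since $|R_v(y)|\ge|y|$, also $\Phi^-(R_v(y))\le\Phi^-(y)+\theta$.

If the answer is negative, some $S_v\in\mathcal C$ omits $v$ and has $\Phi^-(S_v)\le\min_{\mathcal C}\Phi^-+\theta$. Put $R_v(y)=y\cap S_v$. The same argument, with unions and intersections exchanged, shows that $\Phi^-$ and $\Phi^+$ each rise by at most $\theta$. In both cases $R_v$ overwrites some coordinates, including $v$, with constants and leaves the others unchanged.

Now simulate an optimal learner with deterministic queries from its beginning. Maintain a map $R:\mathcal C\to\mathcal C$, initially the identity. Each coordinate of $R(y)$ will either be constant on $\mathcal C$ or equal the corresponding coordinate of $y$. When the learner queries $v$, replace $R$ by $R\circ R_v$ if coordinate $v$ is not yet constant, and answer with the resulting constant. Coordinates that were already constant keep their values. So every labeling in the final image of $R$ is consistent with all the answers.

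Let $y^+$ and $y^-$ minimize $\Phi^+$ and $\Phi^-$ over $\mathcal C$. The optimal learner cannot distinguish $R(y^+)$ from $R(y^-)$, so their distance is at most $\Phi(R(y^+))+\Phi(R(y^-))$. Since $R$ is a composition of at most $D(\Phi)$ maps,

$$0\ge-\Phi^+(R(y^+))-\Phi^-(R(y^-))\ge\Lambda(\mathcal C)-2D(\Phi)\,\theta.\qquad\square$$

**Theorem 4.** *Let $F$ be any non-negative, integer valued submodular function, let $\lambda$ be a positive integer, and let $\Phi=F/\lambda$. Algorithm 2 runs in polynomial time, achieves $\Phi$, and requests at most $1+2D(\Phi)\ln\lambda n$ labels.*

*Proof.* Initially $\Lambda\le n$, and $\Lambda$ is always a multiple of $1/\lambda$. If a query is made after $k$ earlier ones, Lemma 7 gives $1/\lambda\le ne^{-k/(2D(\Phi))}$. Lemma 6 gives the error bound. $\square$

If a deterministic prediction is preferred, a minimizer of $\Phi$ over the final $\mathcal C$ always makes at most $2\Phi(y)$ mistakes.

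For symmetric normalized $\Gamma$, with $\Psi(V)=\infty$, we have

$$D(\Gamma/\lambda)=\min\{|L|:\Psi(L)\ge\lambda\}.$$

One direction follows from Theorem 1 and Lemma 6. For the other, let $L$ be the set queried when all answers are negative. Every $T\subseteq V\setminus L$ is indistinguishable from $\emptyset$, so $|T|\le\Gamma(T)/\lambda$. Thus $\Psi$ is exactly optimal among deterministic query strategies, and Theorem 4 extends the approximation guarantee of Guillory and Bilmes to all submodular functions at the cost of a factor 2.

## 5 NEGATIVE RESULTS

The theorem of Linial and Saks has no logarithmic overhead. For general submodular functions some overhead is necessary, whatever constant factor is allowed in the error.

**Theorem 5.** *For every $c\ge1$ there are arbitrarily large weighted trees whose cut function $\Phi$ satisfies $B(\Phi)=O(c\log n)$ and $Q(c\Phi)=\Omega(\log^2n)$.*

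*Proof.* For each level $j=0,\dots,k-1$, take $k$ *blocks*. Each is a path on $2^j$ nodes with edges of weight $n$, joined to a common root by one edge of weight $2^j/(2c)$. Here $n=1+k(2^k-1)$.

A learner achieving $c\Phi$ makes no mistakes on $\emptyset$. If its run on $\emptyset$ misses a block $S$, the same coins produce $|S|$ mistakes on the labeling $S$. Since $c\Phi(S)=|S|/2$, the run on $\emptyset$ meets each block with probability at least $1/2$. So $Q(c\Phi)\ge k^2/2$.

We now construct a codebook. If $y$ splits a block, then $\Phi(y)\ge n$ and any prediction suffices. Otherwise, after spending one bit on complementation, $y$ is a union of blocks and $\Phi(y)=|y|/(2c)$. Let $j$ be the largest integer with $k(2^j-1)\le\Phi(y)$, so that $0\le j<k$. Dropping all blocks below level $j$ costs at most $\Phi(y)$ mistakes. By maximality of $j$, what remains has size at most $4ck2^j$. Weighting each union $S$ of blocks of level at least $j$ by $e^{-|S|/2^j}$ shows that the number of possible remainders is at most

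$$e^{4ck}\prod_{i\ge0}\big(1+e^{-2^i}\big)^k\le e^{4ck+k}.$$

Including the choice of $j$, we get $B(\Phi)=O(ck)$. $\square$

Next we show that submodularity is needed in Theorem 2 and symmetry in Theorem 3. Part (b) also shows that symmetrization, which produces a batch learner, can be exponentially wasteful.

**Theorem 6.** *(a) There is a non-submodular $\Phi$ with $B(\Phi)=O(\log n)$ and $Q(c\Phi)=n$ for every $c\ge1$.*

*(b) There is a directed cut function $\Phi$ with $D(\Phi)\le\lceil\log_2(n+1)\rceil$ such that, for every $c\ge1$, each batch learner achieving $c\Phi+1/n$ needs at least $n-2$ labels.*

*Proof.* For (a), let $\Phi(y)=0$ if $y$ cuts at most two edges of the path on $V$, and $\Phi(y)=n$ otherwise. The $O(n^2)$ zeros of $\Phi$ form a codebook. They include $\emptyset$ and all singletons, so on $\emptyset$ a learner must query every point with probability one.

For (b), let $\Phi(y)=n\,|\{i<n:i\notin y,\ i+1\in y\}|$. Binary search identifies $y$ if it is a prefix of $V$, and otherwise $\Phi(y)\ge n$. A batch omitting $i$ cannot distinguish the prefixes of lengths $i-1$ and $i$, so their errors sum to at least one. Each $i$ can therefore be omitted with probability at most $2/n$. $\square$

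Finally, $D$ cannot be replaced by $Q$ in Theorem 4. The proof uses the hidden set technique of Feige et al. (2011) and Svitkina and Fleischer (2011).

**Theorem 7.** *Let $n=k^4$ for an integer $k\ge2$. Consider any randomized algorithm that accesses $\Phi$ through at most $e^{k/2}/8$ evaluations and requests at most $k/4$ labels. There is a non-negative, normalized, symmetric submodular $\Phi$ with $Q(\Phi)\le2$ on which it does not achieve $c\Phi$ for any $c<k/8$.*

*Proof.* Let $S\subseteq V$ have size $r=k^3$, and put $w=r(n-r)/n$. For a labeling $y$, let $a=|y\cap S|/r$ and $z=|y\setminus S|/(n-r)$. Let $h(x)=x^2$ for $|x|\le1/k$, and $h(x)=2|x|/k-1/k^2$ otherwise. Define

$$\Phi_S(y)\triangleq2\big[r\,a(1-a)+(n-r)\,z(1-z)+w\,h(a-z)\big].$$

The derivative $h'$ is non-decreasing and 2-Lipschitz, and $w\le\min(r,n-r)$. So both partial derivatives of the bracket are non-increasing in both $a$ and $z$, which makes $\Phi_S$ submodular. It is also non-negative, normalized and symmetric. Copying one random label across $S$ and another across $V\setminus S$ achieves $\Phi_S$.

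If $|a-z|\le1/k$, expanding the definition shows that $\Phi_S(y)$ equals $\Phi_0(y)\triangleq2|y|(n-|y|)/n$. If $|a-z|>1/k$, then $\big|a-|y|/n\big|>1/(2k)$. For fixed $y$ and uniformly random $S$, this has probability at most $2e^{-k/2}$ (Hoeffding, 1963).

Run the algorithm, within its budgets, with oracle $\Phi_0$ and all labels negative. Draw $S$ independently. With probability at least $1/2$, every evaluation agrees with $\Phi_S$ and no requested point lies in $S$. On this event the algorithm, given $\Phi_S$, makes the same prediction for $y=\emptyset$ and $y=S$. Hence for some $S$ its two expected errors sum to at least $r/2$. But $\Phi_S(\emptyset)+\Phi_S(S)\le4r/k$. $\square$

## 6 OPEN PROBLEMS

Theorems 2 and 5 place the worst-case overhead of labels over arbitrary questions between $\log n$ and $\log^2n$. We expect the lower value to be correct. We also do not know whether $C_\epsilon$ can be made polynomial in $1/\epsilon$, or whether the factor 2 in Theorem 3 is needed.

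Theorem 7 applies only to oracle access. For explicitly given directed graphs or hypergraphs, efficient learners may be able to compete with $Q(\Phi)$ up to polylogarithmic factors.

Our results cover bounds that are submodular in $y$, including all bounds affine in a cut function with non-negative coefficients. They do not determine the optimal error under a promise that the cut has at most a given size. By Theorem 6(a), the entropy of the promised class cannot determine it either.
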